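# The optimal objective function of the inverse Ising problem without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for the inverse Ising problem reconstruct a row of the coupling matrix by minimising a sum of terms $\rho(k)$, where $k$ is a spin times its local field. Berg asked which function $\rho$ does best, and a replica calculation for convex $\rho$ gave a quadratic. We drop convexity and study the Sherrington–Kirkpatrick model with $N$ spins and $\alpha N$ samples. In the whole high-temperature phase, and with a fixed positive quadratic regularizer, we prove an explicit and sharp lower bound on the reconstruction error. It holds for non-negative $\rho$ obeying growth and Lipschitz conditions uniformly in $N$. For $\alpha<1$, lower semicontinuity and a normalisation can replace these conditions. For $\alpha>1$ they cannot: at any temperature we construct an $N$-dependent polynomial $\rho$ whose minimiser is asymptotically Bayes-optimal, and at high temperature it beats the bound. The error of the best objective function therefore jumps at $\alpha=1$. The polynomial has enormous degree and does not give an efficient algorithm.

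---

Inferring the couplings of an Ising model from equilibrium samples is a standard tool in the analysis of neural recordings and protein sequences [1]. The likelihood is hard to compute, so couplings are usually fitted one spin at a time. Pseudolikelihood [2] and interaction screening [3] both work this way, and they differ only in a function $\rho$ of one real variable.

Berg [4] asked which choice of $\rho$ gives the smallest error. For independent Gaussian couplings he found a quadratic, using a replica-symmetric ansatz and a high-temperature expansion. Bachschmid-Romano and Opper [5] included the spin correlations omitted by that expansion and again found a quadratic. Combining their correction with a regularizer was left open in [4]. For the related problem of classifying Gaussian mixtures, Mai and Liao [6] showed that the square loss is optimal among smooth convex losses, with or without a regularizer.

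These results rest on convexity or replica symmetry. Replica formulas have also been proved for some non-convex problems with Gaussian data, under a stability condition [7]. This leaves open whether a non-convex $\rho$, possibly with a glassy landscape, can do better on Ising data. In this paper we show that the answer depends on the regularity of $\rho$ and on whether there are more samples than spins. All proofs are in the Supplemental Material.

**Objective functions and the reconstruction error.** Let $J$ be a symmetric $N\times N$ matrix with zero diagonal and independent $\mathcal N(0,q/N)$ entries above it. Our $q$ is the $q^\star$ of [4], and $q<1$ is the high-temperature phase. We draw $M=\lfloor\alpha N\rfloor$ independent samples $s^\mu\in\{\pm1\}^N$ from the measure $e^{s\cdot Js/2}/Z$ and set $x^\mu=s_1^\mu s^\mu$. The first row $w^\star=Je_1$ is reconstructed by minimising

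$$L(w)=\frac1M\sum_{\mu=1}^M\rho(w\cdot x^\mu)+\gamma|w|^2\tag{1}$$

over vectors with $w_1=0$. As in [4], the error is

$$\epsilon^2(w)=\frac{|w-w^\star|^2}{|w|\,|w^\star|}\ \ge\ 2-2\cos(w,w^\star),\tag{2}$$

with equality when $|w|=|w^\star|$. We set $\epsilon(0)=\infty$.

The parameters $q,\alpha,\gamma$ stay fixed as $N\to\infty$, but $\rho$ may depend on $N$. We consider two classes, with all constants independent of $N$.

- $\rho$ is *regular* if $0\le\rho(k)\le C(1+|k|)^C$ and, for each $\Lambda$, the function $\min(\rho,\Lambda)$ is $C_\Lambda$-Lipschitz. Examples are the pseudolikelihood function $\ln(1+e^{-2k})$ and any fixed non-negative polynomial.
- $\rho$ is *admissible* if it is non-negative and lower semicontinuous, and $\rho(k)\le C$ for some $|k|\le C$. This is only a normalisation. It allows arbitrarily fine structure, and it includes the interaction screening function $e^{-k}$.

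**The lower bound.** Put $t=(1-g)(1-qg)$ and

$$\Phi(g)=\frac{q\,[\alpha(1-qg^2)-t^2]}{\alpha q+1-qg^2+q(1+q)(1-g)^2}.\tag{3}$$

Let $\Phi_0$ be the supremum of $\Phi(g)$ over those $g\in(0,1)$ with $t<\alpha$, and let $\epsilon_0^2=2-2\sqrt{\Phi_0}$.

**Theorem 1.** *Let $0<q<1$, $\alpha>0$ and $\gamma>0$. Suppose that $\rho$ is regular, or that $\alpha<1$ and $\rho$ is admissible. For every $\Delta>0$ there is $\delta=\delta(q,\alpha,\Delta)>0$ such that, with probability tending to one, all $w$ satisfy*

$$L(w)\le\min L+\gamma\delta\quad\Longrightarrow\quad\epsilon^2(w)\ge\epsilon_0^2-\Delta .$$

*The bound is sharp: for $\rho(k)=(k-k_0)^2$ and suitable $k_0,\gamma$, the limiting error of the minimiser is arbitrarily close to $\epsilon_0^2$.*

For $\alpha>1$, the limit $g\to0$ removes the regularizer and recovers the prediction of [5]. The limit $g\to1$ is the infinitely strong regularizer favoured in [4]. It is never optimal, because $\Phi'(1)<0$. At $q=1/4$ and $\alpha=5$, the parameters simulated in [4], these two limits give $\epsilon\approx0.866$ and $0.794$, while $\epsilon_0\approx0.763$. The uncorrected formula of [4] for the regularised optimum gives $0.714$, which no regular $\rho$ with $\gamma>0$ can reach.

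The proof uses a symmetry. For Gaussian data, the law of the samples is invariant under reflections that mix different samples while preserving their empirical correlations. We show that such symmetries shorten every $w$ that is too accurate. A shorter competitor then fits the data equally well, and the regularizer prefers it. To transfer this argument to spins, we determine the law of $w\cdot s$ uniformly over all bounded $w$, including those that depend on $J$. This extends known results on the two-point function [8,9] to all moments.

**A Bayes-optimal objective function.** Let $X=(x_j^\mu)_{\mu\le M,\,j\ge2}$. By spin-flip symmetry, $X$ contains all the information that the samples carry about $J$. Write

$$\mathcal E_X(w)=\mathbb E[\epsilon^2(w)\mid X],\qquad \epsilon_B^2=\mathbb E\inf_w\mathcal E_X(w).$$

No estimator of any kind has mean error below $\epsilon_B^2$.

**Theorem 2.** *Let $q>0$, $\alpha>1$ and $\gamma\ge0$. There is a polynomial $\rho\ge0$, depending only on $N,q,\alpha,\gamma$, such that with probability tending to one every minimiser $w$ of (1) satisfies*

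$$\mathcal E_X(w)\le\inf_{w'}\mathcal E_X(w')+1/N .$$

*For $q<1$ these polynomials are admissible.*

This theorem relies on spins being binary. For $\alpha>1$, the column span of $X$ contains no sign vectors other than the columns and their negatives, as Odlyzko [10] showed for independent fair signs. The span therefore identifies the data. We place the zeros of $\rho$ so that exactly one vector in the span has all its entries among them.

**The transition at $\alpha=1$.** The two errors are different.

**Theorem 3.** *For $0<q<1$ and $\alpha\ge1$, we have $\limsup_{N\to\infty}\epsilon_B^2<\epsilon_0^2$.*

Both $\epsilon_0$ and $\epsilon_B$ are non-increasing in $\alpha$. Fix $q<1$ and $\gamma>0$. For every $\alpha<1$, admissible objective functions cannot get asymptotically below $\epsilon_0^2|_{\alpha=1}$. For every $\alpha>1$, one of them has mean error at most $\epsilon_B^2|_{\alpha=1}+o(1)$, after discarding an event of vanishing probability. By Theorem 3, the optimal error jumps at $\alpha=1$.

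**Conclusion.** At high temperature and with a quadratic regularizer, Berg's quadratic remains optimal among all regular functions, whether or not replica symmetry holds. It is optimal among all admissible functions for $\alpha<1$. For $\alpha>1$, restricting to estimators of the form (1) costs asymptotically nothing, at any temperature.

Several questions remain. Our polynomial has degree up to $e^{O(N^2)}$, and we do not know how fine the structure of $\rho$ must be to beat $\epsilon_0$. Theorem 1 does not cover $q\ge1$, irregular $\rho$ at $\alpha=1$, or symmetrisation across rows. It also fails as stated for $\gamma=0$, since $\rho\equiv0$ then makes $w^\star$ a minimiser.

---

## Supplemental Material

Constants $C,c>0$ do not depend on $N$, and "w.h.p." means with probability tending to one. In Sections 1–5 we assume $q<1$.

### 1. The distribution of local fields

We use two standard properties of Gaussian Wigner matrices. In probability,

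$$\|J\|\to2\sqrt q,\qquad \max_{i,j}\Big|f(J)_{ij}-\delta_{ij}\int f\,d\mu_{\rm sc}\Big|\to0\tag{4}$$

for every continuous $f$, where $\mu_{\rm sc}$ is the semicircle law of variance $q$. Hence $K=1+q-J$ and $\Sigma=K^{-1}$ are w.h.p. positive and bounded. For $I\subset[N]$ define

$$\Psi_I(w)=e^{w\cdot\Sigma w/2}\prod_{j\in I}e^{-a_j^2/2}\cosh a_j,\qquad a=\Sigma w .$$

Brackets $\langle\cdot\rangle$ denote the Boltzmann average.

**Lemma 1.** *For each fixed $p$, in probability,*

$$\sup_{|w|\le1}\Big|\langle(w\cdot s)^p\rangle-\partial_z^p\Psi_{[N]}(zw)\big|_{z=0}\Big|\to0 .$$

*Proof.* Expand $G(a)=\langle e^{s\cdot Ka}\rangle/\Psi_{[N]}(Ka)=\sum_\nu G_\nu a^\nu$, with $G_0=1$. For a multi-index $\nu$, let $n_1$ and $n_2$ count the sites with $\nu_j=1$ and with $\nu_j\ge2$. We will show that w.h.p.

$$|G_\nu|\le N^{1/8-(3n_1+n_2)/4}\qquad\text{for all }1\le|\nu|\le p.\tag{5}$$

For bounded $|a|$ we have $\sum_j|a_j|\le C\sqrt N$ and $\sum_ja_j^2\le C$. So (5) gives $\sum_{1\le|\nu|\le p}|G_\nu a^\nu|\le CN^{-1/8}$. The Taylor coefficients of $\Psi_{[N]}(zw)$ in $z$ are bounded, and the lemma follows.

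*Cavity overlaps.* For $|U|\le p$, let $Z_U$ and $\langle\cdot\rangle_U$ refer to the system with the spins in $U$ removed. Put $R_{ll'}=N^{-1}\sum_{j\notin U}s_j^ls_j^{l'}$ for replicas $l,l'$. The ratio $D_U=Z/(2^{|U|}Z_U)$ satisfies $D_U\ge1$ by Jensen's inequality, and $\mathbb ED_U\le C$.

For $q<1$, the variable $\ln(Z/\mathbb EZ)$ converges in law [11]. Together with Markov's inequality for $D_U$, this gives $Z_U\ge N^{-p-2}\,\mathbb EZ_U$ for all such $U$, w.h.p. Moreover,

$$\frac{\mathbb E\big[Z_U^2\langle e^{(1-q)NR_{12}^2/4}\rangle_U\big]}{(\mathbb EZ_U)^2}\le\mathbb E_{\rm unif}\,e^{(1+q)NR_{12}^2/4}\le C .$$

Hence the events $\Omega_U=\{\langle e^{(1-q)NR_{12}^2/4}\rangle_U\le N^{3p+5}\}$ hold simultaneously w.h.p. The event $\Omega_U$ involves no coupling that touches $U$. On it, $\langle|R_{12}|^k\rangle_U\le C_k(\ln N/N)^{k/2}$ for every $k$.

*Coefficients.* Let $U$ be the support of $\nu$, take $a$ supported on $U$, and put $y=s-a$. Let $E_a$ average over independent spins $s_j$, $j\in U$, with means $\tanh a_j$. Completing the square gives

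$$D_UG(a)=E_a\Big\langle\exp\Big(\sum_{j\in U,\,k\notin U}J_{jk}y_js_k+\sum_{i<j\in U}J_{ij}y_iy_j-\frac q2\sum_{j\in U}(y_j^2-1)\Big)\Big\rangle_U .$$

Multiply an even number $\ell$ of copies, with arguments $a^1,\dots,a^\ell$, and integrate over the couplings touching $U$. The result is $e^{\ell q|U|/2}E_{a^1}\cdots E_{a^\ell}\langle e^V\rangle_U$, where

$$V=\frac q2\sum_{j\in U}\sum_{l,l'}(R_{ll'}-\delta_{ll'})y_j^ly_j^{l'}+\frac q{2N}\sum_{i<j\in U}\Big(\sum_ly_i^ly_j^l\Big)^2 .$$

Set $\xi^2=N^{-1/2}+\max_{l\ne l'}|R_{ll'}|\le2$. Then $V$ is a polynomial in the variables $\xi y_j^l$ with bounded coefficients. Thus $e^V=\sum_dc_d\,\xi^{|d|}y^d$, where the $|c_d|$ are bounded by the coefficients of a fixed entire function.

We extract the coefficient of $\prod_l(a^l)^\nu$. Each pair $(l,j)$ contributes the coefficient of $a^{\nu_j}$ in the one-spin average $E_a(s-a)^{d_{lj}}$. By Cauchy's estimate this is at most $C2^{d_{lj}}$ in size. It vanishes if $d_{lj}=0$. If $\nu_j=1$, it also vanishes for $d_{lj}=1$, because $\tanh a-a=O(a^3)$, and for $d_{lj}=2$, by parity.

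Only terms with $|d|\ge\ell(3n_1+n_2)$ survive. Therefore

$$\mathbb E\big[(D_UG_\nu)^\ell;\Omega_U\big]\le C(\ln N/N)^{\ell(3n_1+n_2)/4}.$$

Take $\ell>8p$. Since $D_U\ge1$, Markov's inequality and a union bound over the $O(N^p)$ multi-indices prove (5). ∎

By passing to subsequences, it suffices in Sections 2–5 to treat a deterministic sequence of matrices $J$ satisfying (4) and the conclusion of Lemma 1.

Lemma 1 shows that only the sites where $\Sigma w$ is large make $w\cdot s$ non-Gaussian. For a set $I\ni1$ of bounded size, we define a *surrogate* that keeps these spins binary. Draw $\tilde s_I$ uniformly from $\{\pm1\}^I$, and draw the other coordinates from $\mathcal N(0,\Sigma)$ conditioned on $\tilde s_I$. Put $\tilde x=\tilde s_1\tilde s$.

By (4), the block $\Sigma_{II}$ tends to the identity. The moments of $w\cdot\tilde s$ are therefore those generated by $\Psi_I$, up to $o(1)$ uniformly in bounded $w$. We write

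$$\|w\|_I=\max_{j\notin I}|(\Sigma w)_j| .$$

### 2. The quadratic objective function with a regularizer

This section applies to both the spin samples and the surrogates. Let $S_N=M^{-1}\sum_\mu x^\mu x^{\mu\mathsf T}$ and $\mathcal R=(S_N+\lambda)^{-1}$. Parametrise $\lambda>0$ by

$$\lambda=\frac gt-\frac g\alpha,\qquad \frac{d\lambda}{dg}=\frac{1-qg^2-t^2/\alpha}{t^2}.\tag{6}$$

This is an increasing bijection from $\{g\in(0,1):t<\alpha\}$ onto $(0,\infty)$.

**Lemma 2.** *With $\kappa=g/t$, we have $\|\mathbb E\mathcal R-(\kappa/\lambda)(\Sigma+\kappa)^{-1}\|\to0$. For deterministic unit vectors $u,v$, we have $\mathbb E|u\cdot(\mathcal R-\mathbb E\mathcal R)v|^4\le CN^{-2}$.*

*Proof.* We follow the usual leave-one-out argument, as in [12]. By Section 1, $\mathbb Exx^{\mathsf T}=\Sigma+o(1)$ in norm, and projections of $x$ on unit vectors have bounded moments. For a symmetric $H$ with $\|H\|\le1$ and eigenvectors $u_i$, the fourth-moment formula gives

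$$\operatorname{Var}(x\cdot Hx)\le\sum_{i,j}\big|\operatorname{Cov}\big((u_i\cdot x)^2,(u_j\cdot x)^2\big)\big|\le2\operatorname{tr}\Sigma^2+2\sum_k(\Sigma^2)_{kk}^2+o(N^2)=o(N^2).$$

Let $\mathcal R_-$ be the resolvent with one sample $x$ omitted. Then $|u\cdot(\mathcal R-\mathcal R_-)v|\le|u\cdot\mathcal R_-x||v\cdot\mathcal R_-x|/M$, and Burkholder's inequality gives the second claim.

One sample changes $\operatorname{tr}\Sigma\mathcal R$ by $O(1)$. Hence $x\cdot\mathcal R_-x/M-d\to0$ in $L^2$, where $d=\mathbb E\operatorname{tr}(\Sigma\mathcal R)/M$. It follows that, in operator norm,

$$1-\lambda\mathbb E\mathcal R=\mathbb E\frac{\mathcal R_-xx^{\mathsf T}}{1+x\cdot\mathcal R_-x/M}=\frac{\mathbb E\mathcal R\,\Sigma}{1+d}+o(1).$$

This is the first claim with $\kappa=\lambda(1+d)$. Taking the trace against $\Sigma$ shows that any limit point of $\kappa$ satisfies

$$\lambda=\kappa(1-t/\alpha),\qquad t:=\int\frac{d\mu_{\rm sc}(y)}{1+\kappa(1+q-y)} .$$

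Let $g=\int(z-y)^{-1}d\mu_{\rm sc}(y)\in(0,1)$ at $z=1+q+1/\kappa$. Then $t=g/\kappa$, and the semicircle equation $z=qg+1/g$ gives $t=(1-g)(1-qg)$. This is (6). ∎

The minimiser of (1) for $\rho(k)=(k-1)^2$ and $\gamma=\lambda$ is $w_\lambda=e_1-\mathcal Re_1/\mathcal R_{11}$. The minimum equals $1/\mathcal R_{11}-\lambda$.

Put $h=1+q-qg$, so that $gh+t=1$. Lemma 2 and (4) give $\mathcal R_{11}\to gh/\lambda$ and $w^\star\cdot\mathcal Re_1\to-qgt/\lambda$. Hence, in probability,

$$w^\star\cdot w_\lambda\to A(\lambda)=\frac{qt}h,\qquad \min L\to F(\lambda)=\frac{1-t/\alpha}h .\tag{7}$$

The resolvent identity gives

$$w_\lambda\cdot w_{\lambda'}\to\frac{F(\lambda)-F(\lambda')}{\lambda-\lambda'}.$$

The minimum is concave in $\lambda$, so also $|w_\lambda|^2\to F'(\lambda)$. Using $dF/dg=[q+(h^2-q)/\alpha]/h^2$ and $h^2-q=1-qg^2+q(1+q)(1-g)^2$, we obtain

$$\cos^2(w_\lambda,w^\star)\to\frac{A(\lambda)^2}{qF'(\lambda)}=\Phi(g).\tag{8}$$

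Replacing $\rho$ by $(k-k_0)^2$ multiplies the minimiser by $k_0$, so its length can be matched to $\sqrt q$. This proves the sharpness claim in Theorem 1.

*Proof of Theorem 3.* We improve on $w_\lambda$ by combining two values of $\lambda$, a simple form of nonlinear shrinkage [13].

For $\alpha\ge1$, every $g\in(0,1)$ is allowed, and $\Phi'(0)>0>\Phi'(1)$. So $\Phi_0$ is attained at some $\lambda_*\in(0,\infty)$. Adding a small multiple of $w_\lambda$ to $w_{\lambda_*}$, with the right sign, increases the limiting cosine unless

$$(\lambda-\lambda_*)A(\lambda)=c\,[F(\lambda)-F(\lambda_*)],\qquad c=A(\lambda_*)/F'(\lambda_*).$$

After multiplication by $h$, this reads

$$q\,[g(1-t/\alpha)-\lambda_*t]=c\,[1-t/\alpha-hF(\lambda_*)].$$

The left side is cubic in $g$ and the right side is at most quadratic, so equality fails for some $g$.

Rescale the corresponding combination to length $\sqrt q$. Its error converges in probability to a number below $\epsilon_0^2$. The error is uniformly integrable, since $|w^\star|$ and $1/|w^\star|$ have bounded second moments for large $N$. ∎

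### 3. Shortening an accurate reconstruction

In this section the data come from a surrogate, so $\|S_N\|\le C$ w.h.p.

By Lemma 2, the $2\times2$ spectral measure of $S_N$ in the vectors $e_1,w^\star$ converges to a limit that does not depend on $I$. We realise this limit by a bounded operator $S\ge0$ on a real Hilbert space $\mathcal H$, generated under $S$ by two orthogonal vectors $e,w^\star$. We write the inner product as a dot.

Let $S'$ be the compression of $S$ to $e^\perp$, and let $b=Se-e\in e^\perp$. In $\mathcal H$ we have, for $\lambda>0$,

$$w_\lambda=(S'+\lambda)^{-1}b,\qquad A=w^\star\cdot w_\lambda,\qquad F=1-b\cdot w_\lambda .\tag{9}$$

In particular $b\ne0$.

The operator $S$ has no positive eigenvalue. Indeed, by Lemma 2 and (4), $\mathcal R_{11}$ and $w^\star\cdot\mathcal Rw^\star$ have the same limits as $N^{-1}\operatorname{tr}\mathcal R$ and $N^{-1}\operatorname{tr}J\mathcal RJ$. So the spectral measures of $e$ and $w^\star$ are dominated by a multiple of the limiting eigenvalue distribution of $S_N$. This is a generalised Marchenko–Pastur law, which has a density on $(0,\infty)$ [14].

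A *move* is one of the following maps on $e^\perp$:

- a reflection $Tv=v-2r\,(Sr\cdot v)/(Sr\cdot r)$, where $r\perp e,b$ and $Sr\ne0$;
- a projection $Tv=v-r\,(r\cdot v)$, where $r\perp e$, $|r|=1$ and $Sr=0$.

**Lemma 3.** *If $0\ne v\in e^\perp$ is not shortened by any move, then $\cos^2(v,w^\star)\le\Phi_0$.*

*Proof.* The projections give $v\perp\ker S'$. Put $\varphi(r)=Sr\cdot v$ on $\mathcal N=\{e,b\}^\perp$. The reflections give

$$\varphi(r)\,\big[\varphi(r)|r|^2-(r\cdot v)(Sr\cdot r)\big]\ge0\qquad(r\in\mathcal N).\tag{10}$$

If $\varphi\equiv0$, then $S'v=\sigma b$ for a scalar $\sigma$. Hence $v=\lim_{\lambda\downarrow0}\sigma w_\lambda$, and (8) applies.

Otherwise choose $r_1\in\mathcal N$ with $\varphi(r_1)=1$. For $r_0\in\ker\varphi$, apply (10) to $r_0+zr_1$ and let $z\to0$ from both sides. This gives $(r_0\cdot v)(Sr_0\cdot r_0)=0$. Since $v\perp\ker S'$, it follows that $r_0\cdot v=0$.

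Thus $r\cdot v=-\theta\varphi(r)$ on $\mathcal N$ for some real $\theta$. Equivalently,

$$(1+\theta S')v=\sigma b$$

for a scalar $\sigma$. Now (10) and continuity give $|r|^2+\theta\,Sr\cdot r\ge0$ on $\mathcal N$.

The number $\|S\|$ is not an eigenvalue, so it lies in the essential spectrum. As $\mathcal N$ has finite codimension, we get $1+\theta\|S\|\ge0$, and $1+\theta S'$ is injective. By the spectral theorem,

$$v=\lim_{\theta'\downarrow\theta}\sigma(1+\theta'S')^{-1}b .$$

So $v$ is a limit of multiples of $w_\lambda$, with $\lambda>0$ or $\lambda<-\|S\|$. The first range is covered by (8).

For the second range, define $A$ and $F$ by (9). There $F\ge1$. The function $g=\lambda A/(qF)$ therefore continues analytically from large positive $\lambda$, through $\lambda=\infty$ where $g=1$, to all $\lambda<-\|S\|$. The identities (6)–(8) continue with it.

By (6), $t$ never vanishes for finite $\lambda$, and it is negative near $\lambda=-\infty$. Hence $g>1$. Also $1-qg^2-t^2/\alpha$ never vanishes, because its product with $dg/d\lambda$ is $t^2$. So it stays positive, and $y=1-qg^2$ lies in $(0,1-q)$. From (3),

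$$\Phi(g)\le\frac{\alpha qy}{\alpha q+y}\le\Phi(1)\le\Phi_0 .\qquad∎$$

We return to finite $N$. Let $\mathcal W=\{w:w_1=0,\ \epsilon^2(w)\le\epsilon_0^2-\Delta\}$. By (2), for large $N$ its elements satisfy

$$1/B\le|w|\le B,\qquad\cos(w,w^\star)\ge\sqrt{\Phi_0}+\Delta/2,$$

with $B=5/\sqrt q$. For $\eta>0$ define

$$\mathcal W_I=\{w\in\mathcal W:\|w\|_I\le\eta\},\qquad \mathcal V_I=\{w:w_1=0,\ |w|\le B,\ \|w\|_I\le2\eta\}.$$

Let $\tilde L$ denote (1) evaluated on surrogate data.

**Lemma 4.** *There is $\delta=\delta(q,\alpha,\Delta)>0$ with the following property. For any $\eta>0$, any sets $I\ni1$ of bounded size, and any $\rho$ that is bounded and Lipschitz uniformly in $N$,*

$$\mathbb E\inf_{\mathcal W_I}\tilde L\ \ge\ \mathbb E\inf_{\mathcal V_I}\tilde L+8\gamma\delta-o(1).$$

*Proof.* *Finitely many moves suffice.* The set

$$\mathcal K=\big\{v\in e^\perp:\ |v|\le B,\ \ w^\star\cdot v\ge\sqrt q\,(\sqrt{\Phi_0}+\Delta/2)\max(|v|,1/B)\big\}$$

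is closed, bounded and convex, hence weakly compact. By Lemma 3, each of its points is shortened by some move $T$. The function $|v|^2-|Tv|^2$ is weakly continuous, because $T-1$ has rank one. So there are finitely many moves $T_i$ and a $\delta>0$ with

$$\max_i\big(|v|^2-|T_iv|^2\big)>8\delta\quad\text{on }\mathcal K.\tag{11}$$

*Lifting the moves.* Each $r\in\mathcal H$ is a limit of vectors $f_1(S)e+f_2(S)w^\star$ with polynomials $f_1,f_2$. Replace $S,e$ by $S_N,e_1$, and let the polynomials vary slowly enough with $N$. This gives a representative $r_N$ that depends on the data only through $S_N$. Inner products of representatives converge in probability, also with powers of $S_N$ inserted.

Lemma 2, (4) and a union bound over sites give $\|\mathcal Ru\|_I\to0$ for $u=w^\star$ and for $u=e_i$, $i\in I$. They also give $e_i\cdot\mathcal Re_j\to0$ for distinct $i,j\in I$, and $e_i\cdot\mathcal Rw^\star\to0$ for $i\in I\setminus\{1\}$. Linear combinations of resolvents approximate polynomials uniformly on the spectrum, so the same holds for polynomials in $S_N$. We may therefore assume $\|r_N\|_I\to0$ and $(S_Nr_N)_i\to0$ for $i\in I\setminus\{1\}$.

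For a reflection, project $r_N$ orthogonally off $e_1$ and the vectors $S_Ne_i$, $i\in I$. Their limiting Gram matrix is invertible, since $b\neq0$, so this changes $r_N$ by $o(1)$. For a projection, project $r_N$ off $e_1$ only. Using $r_N$ and $S_N$ in the definition of the moves gives maps $T_{i,N}$.

Let $\mathcal W_I^i$ consist of those $w\in\mathcal W_I$ for which

$$T_{i,N}w\in\mathcal V_I\quad\text{and}\quad|T_{i,N}w|^2\le|w|^2-8\delta .$$

These sets depend on the data only through $S_N$. We claim that w.h.p. they cover $\mathcal W_I$.

The condition on $\|T_{i,N}w\|_I$ holds because $\|r_N\|_I\to0$. Suppose that, with probability not tending to zero, some $w_N\in\mathcal W_I$ is not shortened by $8\delta$. Pass to a subsequence on which the inner products of a countable dense family of representatives, including those defining the moves, converge almost surely. On an outcome where $w_N$ exists infinitely often, a further subsequence satisfies $r_N\cdot w_N\to r\cdot v$ for some $v\in\mathcal H$ with $|v|\le\liminf|w_N|$. Then $v\in\mathcal K$ violates (11). This proves the claim.

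*The symmetry.* Let $\tilde X$ be the $M\times N$ matrix of surrogate samples. Given its columns in $I$, its law is invariant under left multiplication by the group of orthogonal matrices fixing those columns. This group also leaves $S_N$ unchanged.

For a reflection, $\tilde XT_{i,N}=O\tilde X$, where $O$ is the Euclidean reflection along $\tilde Xr_N$. This $O$ lies in the group, because $(S_Nr_N)_j=0$ for $j\in I$. It depends on $\tilde X$, but it is absorbed when we multiply on the left by an independent Haar element of the group. Hence $(\tilde XT_{i,N},S_N)$ and $(\tilde X,S_N)$ have the same law.

Consequently $\inf_{\mathcal W_I^i}\tilde L$ has the same law as

$$\inf_{w\in\mathcal W_I^i}\Big[\tilde L(T_{i,N}w)+\gamma\big(|w|^2-|T_{i,N}w|^2\big)\Big]\ \ge\ \inf_{\mathcal V_I}\tilde L+8\gamma\delta .$$

For a projection, $|\tilde Xr_N|^2/M\to0$. Since $\rho$ is Lipschitz, the same lower bound then holds directly, up to $o(1)$.

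Finally, one sample changes $\inf_{\mathcal V_I}\tilde L$ by $O(1/M)$, so this infimum concentrates around its mean by McDiarmid's inequality. A union bound over the finitely many $i$ completes the proof. ∎

### 4. The lower bound for regular objective functions

The next lemma adapts the universality argument of Montanari and Saeed [15].

**Lemma 5.** *Let $\rho$ be bounded and Lipschitz uniformly in $N$. There is a function $\omega(\eta)$, tending to zero with $\eta$, such that for any sets $I\ni1$ of bounded size and any non-empty deterministic sets $\mathcal U\subset\mathcal V_I$,*

$$\limsup_{N\to\infty}\Big|\mathbb E\inf_{\mathcal U}L-\mathbb E\inf_{\mathcal U}\tilde L\Big|\le\omega(\eta).$$

*Proof.* For both kinds of data, symmetrisation and contraction give

$$\mathbb E\sup_{|u|\le1}\frac1M\sum_\mu|u\cdot x^\mu|\le\|\mathbb Exx^{\mathsf T}\|^{1/2}+2\sqrt{\mathbb E|x|^2/M}\le C.\tag{12}$$

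Restricting $w$ to a $\tau$-net of $\mathcal U$ with at most $(C/\tau)^N$ points therefore costs $O(\tau)$. Replacing the minimum over the net by $-(\beta M)^{-1}\ln\sum_we^{-\beta ML(w)}$ costs $O(\beta^{-1}\ln(C/\tau))$.

Now exchange the samples one at a time. A sample $x$ contributes $-(\beta M)^{-1}\mathbb E\ln[e^{-\beta\rho(w\cdot x)}]$, where $[\cdot]$ averages over $w$ with weights independent of $x$. The argument of the logarithm lies in a fixed compact subset of $(0,\infty)$. Approximating the logarithm by a polynomial, it suffices to compare

$$\mathbb E\prod_{l\le\ell}e^{-\beta\rho(w^l\cdot x)}$$

for fixed $\ell$, uniformly over $w^1,\dots,w^\ell\in\mathcal V_I$.

For bounded linear combinations $w$ of $e_1,w^1,\dots,w^\ell$, we have $\sum_{j\notin I}(\Sigma w)_j^4=O(\eta^2)+o(1)$. Comparing $\Psi_{[N]}$ with $\Psi_I$, each mixed moment of $(s_1,w^1\cdot s,\dots,w^\ell\cdot s)$ thus agrees with that of the surrogate up to $O(\eta^2)+o(1)$.

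The surrogate laws are uniformly sub-Gaussian, so their limit points are determined by their moments. Hence the bounded-Lipschitz distance between the two laws tends to zero, uniformly, as $N\to\infty$ and then $\eta\to0$. To conclude, let $\beta\to\infty$ and then $\tau\to0$. ∎

*Proof of Theorem 1 for regular $\rho$.* First let $\rho$ be bounded and Lipschitz, and choose $\eta$ with $\omega(\eta)\le\gamma\delta$. Every $w\in\mathcal W$ belongs to $\mathcal W_I$ for

$$I=\{1\}\cup\{j:|(\Sigma w)_j|>\eta\},$$

and this set has size at most $C/\eta^2$. Lemmas 4 and 5 hold for every sequence of such sets, hence uniformly over them. They give

$$\mathbb E\inf_{\mathcal W_I}L\ge\mathbb E\inf_{|w|\le B}L+6\gamma\delta-o(1).$$

There are only polynomially many sets $I$. By McDiarmid's inequality and a union bound, w.h.p.

$$\inf_{\mathcal W}L\ge\inf_{|w|\le B}L+4\gamma\delta.\tag{13}$$

For general regular $\rho$, apply (13) to $\min(\rho,\Lambda)$. Truncation can only lower the left side. To control the right side, truncate the terms one at a time.

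Let $H(w)$ be the sum of all terms of $ML$ except that of the sample $x$, and let $\hat w$ minimise $H$ on the ball. Then

$$\min_w\big[H+\min(\rho(w\cdot x),\Lambda)\big]=\min\Big(\min_w[H+\rho(w\cdot x)],\ H(\hat w)+\Lambda\Big).$$

So this truncation lowers the minimum of $ML$ by at most $(\rho(\hat w\cdot x)-\Lambda)_+$. The vector $\hat w$ is independent of $x$. By Lemma 1 and the polynomial growth of $\rho$, this bound has mean at most $C/\Lambda$.

Summing over samples, the total decrease of $\inf_{|w|\le B}L$ is non-negative and has mean at most $C/\Lambda$. Since $\delta$ does not depend on $\Lambda$, Markov's inequality and $\Lambda\to\infty$ give, w.h.p.,

$$\inf_{\mathcal W}L\ge\inf_{|w|\le B}L+2\gamma\delta .\tag{14}$$

This proves the regular case. ∎

### 5. Admissible objective functions for $\alpha<1$

From now on we regard $w$ as a vector in $\mathbb R^n$, $n=N-1$, so that the arguments of $\rho$ are the entries of $Xw$. We use two tools, both valid for every $q$.

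The first is Gaussian decoupling, as in [16]. The matrix $J_+=J+2\sqrt q+1$ is w.h.p. positive definite. Put $y^\mu=J_+s^\mu+J_+^{1/2}z^\mu$, with independent standard Gaussian vectors $z^\mu$. Given $J$ and $y^\mu$, the law of $s^\mu$ is proportional to $e^{y^\mu\cdot s^\mu}$. So, given $J$, all $y^\mu$ and all $s_1^\mu$, the entries of $X$ are independent, with means $s_1^\mu\tanh y_j^\mu$. W.h.p. $|y^\mu|^2\le CN$ for all $\mu$.

The second is the Kolmogorov–Rogozin inequality. Take $k$ independent signs, each taking either value with probability at least $\pi$, and coefficients of size at least $a>0$. Their weighted sum falls in any given interval of length $a$ with probability at most $C/\sqrt{\pi k}$.

**Lemma 6.** *For $\alpha<1$, w.h.p. $|X^{\mathsf T}u|\ge c\sqrt N|u|$ for all $u\in\mathbb R^M$.*

*Proof.* We split into sparse and spread vectors as in [17], and use random rounding as in [18]. Condition as above. For a fixed $u$ with $1/2\le|u|\le2$, the coordinates of $X^{\mathsf T}u$ are independent. We need two estimates.

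First, their variances sum to $\sum_\mu u_\mu^2\sum_{j\ge2}\operatorname{sech}^2y_j^\mu\ge cN$, and their fourth central moments are bounded. By symmetrisation and the Paley–Zygmund inequality, a positive fraction of the coordinates each exceed $c$ in size with probability at least $c$. So for some $c_1\in(0,1)$,

$$\mathbb P(|X^{\mathsf T}u|\le c_1\sqrt N)\le e^{-c_1N}.\tag{15}$$

Second, suppose $\|u\|_1\ge\eta\sqrt M$. Then at least $\eta^2M/16$ entries of $u$ have size at least $\eta/(2\sqrt M)$. For all but $(1-\alpha)N/3$ columns $j$, the average of $(y_j^\mu)^2$ over these entries is bounded. For such columns, the Kolmogorov–Rogozin inequality gives $\mathbb P(|(X^{\mathsf T}u)_j|\le\tau)\le C_\eta\tau$, for fixed $\tau$ and large $N$.

If $|X^{\mathsf T}u|\le2\tau\sqrt N$, then all but $(1-\alpha)N/3$ coordinates are at most $C\tau$ in size. Hence, for small $\tau$,

$$\mathbb P(|X^{\mathsf T}u|\le2\tau\sqrt N)\le2^N(C_\eta\tau)^{(1+2\alpha)N/3-1}.\tag{16}$$

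Now round the entries of a unit vector $u$, independently and without bias, to neighbouring points of $(\tau/\sqrt M)\mathbb Z$. The result $u'$ satisfies $|u-u'|\le\tau$ and $\mathbb E|X^{\mathsf T}(u-u')|^2\le\tau^2N/4$. Its expected support size is at most $\|u\|_1\sqrt M/\tau$. By Markov's inequality, some rounding has

$$|X^{\mathsf T}(u-u')|\le\tau\sqrt N,\qquad|\operatorname{supp}u'|\le2\|u\|_1\sqrt M/\tau .$$

For $\|u\|_1\le2\eta\sqrt M$, take $\tau=c_1/2$. If $\eta$ is small, there are at most $e^{c_1N/2}$ possible $u'$, and (15) handles all of them.

For the remaining $u$, take $\tau<\eta$. Then $\|u'\|_1\ge\eta\sqrt M$, and there are at most $(C/\tau)^M$ possible $u'$. Since $(1+2\alpha)/3>\alpha$, the bound (16) handles all of them once $\tau$ is small. ∎

*Proof of Theorem 1 for admissible $\rho$.* Consider the Moreau envelope

$$\rho_\Lambda(k)=\min_z\,[\rho(z)+\Lambda(k-z)^2]\le\rho(k).$$

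For fixed $\Lambda$ it is regular, because it grows at most quadratically and $\sqrt{\rho_\Lambda}$ is $\sqrt\Lambda$-Lipschitz. Thus (14) holds for the corresponding objective $L_\Lambda\le L$.

Let $w$ minimise $L_\Lambda$ on the ball, and let $z_\mu$ attain the minimum defining $\rho_\Lambda((Xw)_\mu)$. Put $d=|z-Xw|/\sqrt M$. By Lemma 6 there is $w'$ with $Xw'=z$ and $|w'-w|\le Cd$. For large $\Lambda$,

$$L(w')\le L_\Lambda(w)-\Lambda d^2+\gamma(2BCd+C^2d^2)\le L_\Lambda(w)+O(1/\Lambda).$$

Hence $\inf_{\mathcal W}L\ge\min L+2\gamma\delta-O(1/\Lambda)$ w.h.p. A sufficiently large $\Lambda$ completes the proof. ∎

### 6. Constructing the Bayes-optimal objective function

Let $q>0$, $\alpha>1$ and $m=\lceil\sqrt N\rceil$. Call an $M\times n$ sign matrix *generic* if it has the following four properties.

(a) Its columns are linearly independent, and every sign vector in their span is a column up to sign.

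(b) Any $m$ rows are linearly independent.

(c) Any two rows differ in more than $m$ places, and any four columns display all 16 sign patterns.

(d) Restricted to any $m$ rows, it has more than $n-m$ columns that are distinct up to sign.

**Lemma 7.** *W.h.p. $X$ is generic.*

*Proof.* Let $h_j=(Js)_j$. Removing spin $j$ gives

$$\mathbb E\langle e^{zh_j}\rangle\le\mathbb E\langle e^{zh_j}\cosh h_j\rangle_{\{j\}}\le e^{q(|z|+1)^2/2}.$$

So w.h.p. $|y_j^\mu|\le C\sqrt{\ln N}$ for all $j,\mu$. After the conditioning of Section 5, the entries of $X$ are independent, and each takes either sign with probability at least $\pi=N^{-o(1)}$.

For (a) we use a counting argument of the kind in [10]. Property (a) can fail in two ways.

- There is a minimal dependent set of $k$ columns. Its linear relation $v$ is determined, up to scale, by some $k-1$ rows.
- The columns are independent, and $Xv$ is a sign vector for some $v$ with support size $k\ge2$. Then $v$ is determined by its support, $k$ rows and $k$ signs.

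In either case there are at most $\min((2MN)^k,8^M)$ choices of columns, rows and signs. Condition on the chosen rows. At least $(\alpha-1)N$ other rows must satisfy $v\cdot x=0$ in the first case, or $v\cdot x=\pm1$ in the second. Each does so with probability at most

$$\min\big(1-\pi^2,\ C/\sqrt{\pi k}\big).$$

The first bound holds because two non-zero terms already produce at least three values. The second is the Kolmogorov–Rogozin inequality. Use the first count and probability bound for $k\le m$, and the second ones for $k>m$. The total probability tends to zero.

The argument for $k\le m$, with rows and columns exchanged, proves (b). Property (c) follows from Chernoff and union bounds.

If (d) fails, then on some $m$ rows there are $m$ columns, each equal up to sign to a column outside this set. This has probability at most $(2MN^2)^m(1-\pi)^{m^2}\to0$. ∎

*Proof of Theorem 2.* Call $X$ and $PXQ$ equivalent, where $P$ is a permutation matrix and $Q$ is a signed permutation matrix. Equivalence preserves genericity. The law of $J$ is invariant under relabelling and flipping spins, so

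$$\mathcal E_{PXQ}(w)=\mathcal E_X(Qw).\tag{17}$$

For each equivalence class $o$ of generic matrices, choose a representative $X_o$ and a vector $w_o$ with

$$\mathcal E_{X_o}(w_o)<\inf\mathcal E_{X_o}+1/N .$$

This is an open condition, since $\mathcal E_X$ is continuous away from zero. We can therefore arrange that all coordinates of all the $w_o$ are linearly independent over $\mathbb Q$. This device is familiar from proofs of Kolmogorov's superposition theorem.

Let $\mathcal Z$ be the finite set of all entries of all vectors $X_ow_o$, and define

$$\rho(k)=\prod_{z\in\mathcal Z}(k-z)^2 .\tag{18}$$

First take $\gamma=0$, and let $X$ be generic. Writing $XQ=PX_o$ shows that $L(Qw_o)=0$. So the minimisers are exactly the vectors $w$ with $Xw\in\mathcal Z^M$. We show that each of them arises in this way.

For such a $w$, write $(Xw)_\mu=\xi^\mu\cdot w_{o(\mu)}$, where $\xi^\mu$ is a row of $X_{o(\mu)}$. Let $\Xi_o$ have $\mu$th row $\xi^\mu$ if $o(\mu)=o$, and zero otherwise. Then

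$$Xw=\sum_o\Xi_ow_o .$$

If a rational vector $v$ satisfies $v^{\mathsf T}X=0$, rational independence forces $v^{\mathsf T}\Xi_o=0$ for every $o$. Such vectors span the left kernel of $X$. So all columns of every $\Xi_o$ lie in the column span of $X$.

By (a), each column of the sign matrix $\Xi=\sum_o\Xi_o$ is a column of $X$ up to sign. Write $\Xi=XQ$, where each column of $Q$ is a signed coordinate vector.

*Only one class occurs.* Suppose that several occur, and let $o$ be one of them. Then $\Xi-2\Xi_o$ is also a sign matrix whose columns are signed columns of $X$. It is obtained from $\Xi$ by multiplying each column entrywise by a non-constant sign vector $d$.

So $d$ is, up to sign, the entrywise product of two distinct columns $i,j$ of $X$. By (c), $d$ determines the pair $\{i,j\}$. Hence every column of $\Xi$ is column $i$ or column $j$ of $X$, up to sign.

By (c), there are rows $\mu,\mu'$ with $d_\mu=d_{\mu'}=-1$ whose entries in columns $i$ and $j$ are opposite. Then $\xi^\mu=-\xi^{\mu'}$ are both rows of $X_o$, contradicting (b).

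*That class is the class of $X$.* Let $o$ be the class that occurs. Let $u$ be the number of columns of $X$ used in $\Xi$. By (a), $u$ is the rank of $\Xi$.

The distinct rows of $\Xi$ are linearly dependent. Otherwise the all-ones vector would lie in the column span of $\Xi$, and hence of $X$, contrary to (a) and (c). These distinct rows are rows of $X_o$, so by (b) there are more than $m$ of them.

Property (d) for $X_o$ now gives $u>n-m$. Property (c) for $X$ then shows that all $M$ rows of $\Xi$ are distinct. Thus $\Xi=PX_o$ for a permutation matrix $P$. In particular $u=n$, so $Q$ is a signed permutation matrix.

Finally, $Xw=XQw_o$ gives $w=Qw_o$. By (17),

$$\mathcal E_X(w)<\inf\mathcal E_X+1/N .$$

For $\gamma>0$, multiply (18) by a large constant. As this constant grows, the minimisers stay bounded and approach those for $\gamma=0$. There are finitely many generic $X$, so one constant preserves the strict inequality for all of them. With Lemma 7, this proves the first claim.

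It remains to check admissibility for $q<1$. Since $\epsilon^2(w)\ge|w|/|w^\star|-2$, Jensen's inequality gives

$$|w|\le(\mathcal E_X(w)+2)\,\mathbb E\big[|w^\star|\bigm|X\big].$$

Both $\inf\mathcal E_X$ and $|w^\star|$ have bounded mean. By Markov's inequality and (12), with positive probability $X$ is generic, $|Qw_o|\le C$, and some entry of $XQw_o$ is at most $C$ in size. So $\rho$ has a zero in a fixed bounded interval, and it is admissible. ∎
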